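# A Short Proof of the Convergence Rate of G-HIVE for Multivariate Response Generalized Linear Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unobserved variables that drive both responses and covariates bias regression estimates. For multivariate response generalized linear models, Lee and Ning (2025) proposed the G-HIVE estimator to reduce this bias, and their main estimation theorem gives its convergence rate. This paper gives a short, self-contained proof of that theorem. A single scalar identity for the weighted score controls the approximation bias, the non-concave quasi-likelihood and the residual covariance matrix. The proof needs no Hessian, no exponential tail inequality and no union bound over responses. It also gives more: fourth moments suffice, all logarithmic factors disappear, the number of responses may grow arbitrarily fast, and global maximizers are covered. As a complement, we recover the Berry–Esseen bound of Lee and Ning under their tail conditions.

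## 1 Introduction

Regression data often depend on quantities that were never recorded. Batch effects in gene expression studies are a familiar example (Leek and Storey, 2007). When many responses share the same hidden variables, their residuals carry information that can be used to correct the resulting bias.

We consider responses $Y\in\mathbb R^M$, covariates $X\in\mathbb R^p$ and hidden variables $Z\in\mathbb R^K$ related by the generalized linear model (GLM)
$$
f(Y_m\mid X,Z)=\exp\{Y_m\eta_m-b(\eta_m)+c(Y_m)\},\qquad \eta_m=\Theta_mX+B_mZ. \tag{1}
$$
Here $\Theta_m$ and $B_m$ are the rows of $\Theta\in\mathbb R^{M\times p}$ and $B\in\mathbb R^{M\times K}$. The aim is to estimate $\Theta$ from $n$ independent copies of $(Y,X)$. G-HIVE first maximizes a modified quasi-likelihood for each response. It then projects the fitted coefficients away from the leading principal components of the weighted residuals.

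The convergence rate of this estimator is Theorem 4 of Lee and Ning (2025). Their proof has three stages. The bias is bounded through an implicit Taylor expansion. Local maximizers are then located by controlling $M$ random Hessians uniformly. Finally, each residual is expanded into six terms, and the 21 resulting products are bounded separately, on and off the diagonal.

We replace these stages by three short applications of one identity, equation (5) below. Its expectation gives the bias bound. Its integral gives a global quadratic upper bound for the quasi-likelihood. Its second moment gives the residual covariance, in which every cross term involving the noise vanishes exactly. The full proof is in Appendix B.

### 1.1 Related Literature

The closest work is Lee and Ning (2025), which contains the only earlier proof of the theorem that we know of. The model, the estimator and the division into bias, fitting and projection errors are theirs. Our Lemma 1 is essentially their Lemma 1, and we reprove it. Their method extends work on linear models, in particular Bing, Ning and Xu (2022). Other procedures for nonlinear models with hidden variables, under different conditions, are studied by Ouyang, Tan and Xu (2023), Du, Wasserman and Roeder (2025) and Ouyang et al. (2026).

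Two known devices enter the argument, and we prove both in the form needed. Lemma 3 combines the contraction principle (Ledoux and Talagrand, 1991), as proved by Meir and Zhang (2003), with localization by a quadratic offset (Liang, Rakhlin and Sridharan, 2015). Lemma 4 is the variational form of the Davis–Kahan theorem from Vu and Lei (2013). Our contribution is the decomposition (5) and the proof built on it.

### 1.2 Notation

We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|V\|_{L^q}=(\mathbb E|V|^q)^{1/q}$. The $k$th largest eigenvalue is $\lambda_k$. The covariance matrices of $X$ and $Z$ are $\Sigma_X$ and $\Sigma_Z$, and $\tilde X=\Sigma_X^{-1/2}X$. For a row vector $f$, put $\|f\|_X=\|f\Sigma_X^{1/2}\|_2$. The orthogonal projection onto the column space of $B$ is $P_B$, and $P_B^\perp=I-P_B$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants in the assumptions.

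## 2 Informal Analysis of the Weighted Score

### 2.1 Model Setup and Background

As in Lee and Ning (2025), $B$ has rank $K<M$, distinct responses are independent given $(X,Z)$, and
$$
X=AZ+W, \tag{2}
$$
where $Z$ and $W$ are independent and centered, and $\mathbb E WW^T=I_p$. Thus $\Sigma_X=A\Sigma_ZA^T+I_p$ and $\|f\|_2\le\|f\|_X$. We use (1) only through the fact that the errors $\xi_m=Y_m-b'(\eta_m)$ are centered given $(X,Z)$.

Define
$$
\Gamma=\Sigma_ZA^T\Sigma_X^{-1},\qquad U=Z-\Gamma X,\qquad F^0=\Theta+B\Gamma. \tag{3}
$$
Then $\eta_m=F_m^0X+B_mU$. The second summand is uncorrelated with $X$, and it has size $p^{-1/2}$ when the factors are pervasive.

The weighted score is $\psi(y,t)=\{y-b'(t)\}/b''(t)$. The intermediate parameter $F^*\in\mathbb R^{M\times p}$ has rows that solve
$$
\mathbb E\big[\psi(Y_m,F_m^*X)X\big]=0. \tag{4}
$$

### 2.2 Our Approach

Fix a reference value $t$, put $u=\eta_m-t$, and move the argument of the score by $d$. Lemma 2 shows that
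$$
\psi(Y_m,t+d)=\frac{\xi_m}{b''(t+d)}+u-ad+\rho,\qquad c_0\le a\le c_0^{-1},\quad |\rho|\le c_1u^2, \tag{5}
$$
for positive constants $c_0,c_1$.

Two features of (5) shorten the proof. First, the bound on $\rho$ does not involve $d$. The term $-ad$ therefore pulls toward $t$ at every distance, so no preliminary localization is needed. Second, the noise term is left unexpanded. When $t+d$ is a function of $X$, this term is conditionally centered and uncorrelated across responses. It contributes only a diagonal matrix to the residual covariance.

## 3 Parameter Estimation: G-HIVE

Split the sample, independently of the data, into folds $D_1,D_2$ with sizes of order $n$. The modified quasi-likelihood on fold $j$ is
$$
Q_m^{(j)}(f)=\frac1{|D_j|}\sum_{i\in D_j}\int_0^{fX^{(i)}}\psi(Y_m^{(i)},s)\,ds. \tag{6}
$$
The estimator is computed in three steps.

1. For each $j$ and $m$, maximize $Q_m^{(j)}$ to obtain $\hat F_m^{(j)}$. Set $\hat F=(\hat F^{(1)}+\hat F^{(2)})/2$.
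2. For $i\in D_j$, set $\hat\epsilon_m^{(i)}=\psi(Y_m^{(i)},\hat F_m^{(3-j)}X^{(i)})$. Let $\hat\Sigma^{(j)}$ be the average of $\hat\epsilon^{(i)}\hat\epsilon^{(i)T}$ over $D_j$, and set $\hat\Sigma=(\hat\Sigma^{(1)}+\hat\Sigma^{(2)})/2$.
3. Let $\hat P_B$ project onto $K$ leading eigenvectors of $\hat\Sigma$. Set $\hat\Theta=\hat P_B^\perp\hat F$.

**Remark 1.** The function (6) need not be concave, so the choice of maximizer matters. We require only that $\hat F^{(j)}$ be a measurable function of the data in $D_j$ and that, with probability tending to one,
$$
Q_m^{(j)}(\hat F_m^{(j)})\ge Q_m^{(j)}(F_m^*)\quad\text{for all }m,j. \tag{7}
$$
Global maximizers exist (Section B.2) and satisfy (7). So do the local maximizers in Lee and Ning's proof, which maximize (6) over a ball centered at $F_m^*$. Theorems 2–4 hold for every choice satisfying (7).

## 4 Statistical Guarantees

The dimensions and parameters may depend on $n$.

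**Assumption 1** (Identifiability). $P_B\Theta=0$.

**Assumption 2** (Moments). For deterministic row vectors $f$ and $g$, $\|fW\|_{L^4}\lesssim\|f\|_2$ and $\|gZ\|_{L^4}\lesssim\|g\|_2$. Also $\max_m\|\xi_m\|_{L^4}\lesssim1$.

**Assumption 3** (GLM). For positive constants $C_1,C_2,C_3$, we have $C_1\le b''\le C_2$, and $b''$ is $C_3$-Lipschitz.

**Assumption 4** (Factor Model). All eigenvalues of $A^TA/p$, $B^TB/M$ and $\Sigma_Z$ lie between two positive constants, and $\max_m\|B_m\|_2\lesssim1$.

Each assumption follows from the one with the same number in Lee and Ning (2025). Appendix A gives the comparison. We begin with the approximation bias.

**Theorem 1.** *Under Assumptions 1–4, equation (4) has a solution. Every solution satisfies, uniformly in $m$,*
$$
\|F_m^*-F_m^0\|_X\lesssim \frac1p,\qquad \|\eta_m-F_m^*X\|_{L^4}+\|F_m^*-\Theta_m\|_2\lesssim\frac1{\sqrt p}.
$$
*Moreover, $\|P_B^\perp F^*-\Theta\|_F/\sqrt M\lesssim1/p$.*

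Fix any solution $F^*$. For the fitting error, a bound on average over the responses is enough.

**Theorem 2.** *Under Assumptions 1–4 and $p^2=o(n)$, for $j=1,2$,*
$$
\frac1M\sum_{m=1}^M\|\hat F_m^{(j)}-F_m^*\|_X^2=O_p\Big(\frac pn+\frac1{p^2}\Big).
$$

The term $p^{-2}$ costs nothing later, because the squared bias has the same bound. Allowing it is what lets us avoid the Hessian. We turn next to the projection.

**Theorem 3.** *Under the conditions of Theorem 2,*
$$
\|\hat P_B-P_B\|_F=O_p\Big(\frac{p\sqrt K}{M}+\frac1{\sqrt p}+\frac p{\sqrt n}\Big).
$$

These three bounds give the main theorem.

**Theorem 4.** *Under Assumptions 1–4 and $p^2=o(n)$,*
$$
\frac{\|\hat\Theta-\Theta\|_F}{\sqrt M}=O_p\bigg\{\Big(\frac{p\sqrt K}{M}+\frac1{\sqrt p}+\frac p{\sqrt n}\Big)\frac{\|F^*\|_{\rm op}}{\sqrt M}+\sqrt{\frac pn}+\frac1p\bigg\}. \tag{8}
$$

**Remark 2.** Put
$$
\ell=\log(p\vee M),\quad \ell'=\log(n\vee M),\quad \omega=p\ell'\sqrt{\frac\ell n},\quad \tau=\frac p{\sqrt M}+\frac1{\sqrt p}+p\sqrt{\frac\ell n}.
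$$
Theorem 4 of Lee and Ning (2025) assumes $\omega\to0$, $\ell^5=O(n)$ and $K<n$, and gives the rate
$$
\Big(\tau+\sqrt{\frac Kn}\Big)\frac{\|F^*\|_{\rm op}}{\sqrt M}+\Big(1+\frac p{\sqrt M}\Big)\sqrt{\frac{p\ell}n}+\frac1p. \tag{9}
$$
The condition $\omega\to0$ implies $p^2=o(n)$. Since $K<M$, each term of (8) is at most a constant times the corresponding term of (9). Theorem 4 therefore contains their theorem.

The last result concerns inference and plays no part in the proof of Theorem 4. Fix unit vectors $\alpha\in\mathbb R^M$ and $v\in\mathbb R^p$ with $\|\alpha\|_1\le R_n$. Write $\psi'=\partial\psi/\partial t$ and $\bar\epsilon_m=\psi(Y_m,F_m^*X)$, and let $\mathbb E_n$ be the sample average. Define
$$
\begin{aligned}
G_m&=-\mathbb E[\psi'(Y_m,F_m^*X)XX^T],& h_m&=\bar\epsilon_mv^TG_m^{-1}X,&\sigma^2&=\mathbb E(\alpha^TP_B^\perp h)^2,\\
\hat G_m&=-\mathbb E_n[\psi'(Y_m,\hat F_mX)XX^T],& \hat h_m&=\hat\epsilon_mv^T\hat G_m^{-1}X,&\hat\sigma^2&=\mathbb E_n(\alpha^T\hat P_B^\perp\hat h)^2.
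\end{aligned}
$$

**Theorem 5.** *In addition to Assumptions 1–4, let $W,Z$ be sub-Gaussian and the $\xi_m$ sub-exponential, with bounded norms. Suppose that $\|X\|_\infty$ and $|b''''|$ are bounded, the fold sizes differ by at most one, $\omega+\tau\to0$ and $\sigma\gtrsim1$. Let $\hat F_m^{(j)}$ maximize (6) over the ball $\|f-F_m^*\|_2\le C_*\sqrt{p\ell/n}$, for a sufficiently large constant $C_*$. Then*
$$
\sup_t\bigg|\mathbb P\Big(\frac{\sqrt n\,\alpha^T(\hat\Theta-P_B^\perp F^*)v}{\sigma}\le t\Big)-\Phi(t)\bigg|
\lesssim\frac{R_n^3}{\sqrt n}+R_n\omega\sqrt{p\ell}+R_n\tau\Big(1+\|F^*v\|_2\sqrt{\frac nM}\Big), \tag{10}
$$
*where $\Phi$ is the standard normal distribution function, and $\hat\sigma^2-\sigma^2=O_p\{R_n^2\ell'^2(\tau+\omega)\}$.*

The right side of (10) is at most a constant times the sum $\delta_1+\delta_2+\delta_3$ in Theorem 5 of Lee and Ning (2025), and the variance bound implies theirs. We normalize by $\sigma/\sqrt n$, which is the quantity $s_n/n$ used in their proof. Their displayed statement has $s_n/\sqrt n$ in its place.

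## 5 Discussion

The rate of G-HIVE follows from a global quadratic upper bound on the quasi-likelihood and from second moment calculations. Local curvature and exponential tails enter only in the distributional result. We make no claim that (8) is optimal, and we do not treat local maximizers that violate (7).

## References

Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Annals of Statistics* **50** 640–672.

Du, J.-H., Wasserman, L. and Roeder, K. (2025). Simultaneous inference for generalized linear models with unmeasured confounders. *Journal of the American Statistical Association*.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electronic Journal of Probability* **26** 1–22.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

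Lee, I. and Ning, Y. (2025). G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genetics* **3** e161.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*. arXiv:1502.06134.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4** 839–860.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M. and Xu, G. (2026). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

Ouyang, J., Tan, K. M. and Xu, G. (2023). High-dimensional inference for generalized linear models with hidden confounding. *Journal of Machine Learning Research* **24**.

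Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* **41** 2905–2947.

# Appendix

## A Remark on the Assumptions

Lee and Ning assume sub-Gaussian $W,Z$, sub-exponential errors and bounded $b'''$. These imply our moment and Lipschitz conditions. Their bounds on $\|X\|_\infty$ and $b''''$ are needed only for Theorem 5.

They also assume that $b'$ is bounded. On the whole real line this is incompatible with $b''\ge C_1$, and we never use it.

Alternatively, their GLM assumption can be read as holding on a closed interval $I$ that contains the linear predictors, as is natural for logistic and Poisson regression. Theorems 1–4 cover this reading too. Suppose that $I$ contains all $\eta_m$ and $F_m^*X$ almost surely, and all $\hat F_m^{(j)}X^{(i)}$ with probability tending to one. Extend $b$ from $I$ by holding $b''$ constant beyond each endpoint. The extension satisfies Assumption 3 and leaves $\xi_m$ and (4) unchanged. On the event just described, it also leaves (7) and the residuals unchanged. The bounds therefore apply to these $F^*$ and $\hat F^{(j)}$.

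Assumption 4 is the same as theirs. It forces $K$ to be bounded, since $KM\lesssim\|B\|_F^2\lesssim M$. Our proofs do not rely on this observation.

## B Collection of Proofs

**Lemma 1.** *Let $S=(\Sigma_Z^{-1}+A^TA)^{-1}$. Then $\mathbb EUX^T=0$ and $\mathbb EUU^T=S$, and all eigenvalues of $S$ are of order $1/p$. Moreover, for every row vector $f$,*
$$
\|\Gamma\|_{\rm op}\lesssim p^{-1/2},\qquad\|B_mU\|_{L^4}\lesssim p^{-1/2},\qquad\|fX\|_{L^4}\lesssim\|f\|_X.
$$

*Proof.* Since $A^T\Sigma_X=S^{-1}\Sigma_ZA^T$, we have $\Gamma=SA^T$ and
$$
U=S(\Sigma_Z^{-1}Z-A^TW).
$$
This gives both covariance identities. Assumption 4 gives the eigenvalues of $S$ and $\|A\|_{\rm op}\lesssim\sqrt p$. The bounds on $\Gamma$ and $B_mU$ follow, using Assumption 2. Finally, $\|fX\|_{L^4}\lesssim\|fA\|_2+\|f\|_2\lesssim\|f\|_X$. ∎

**Lemma 2.** *For all real $t,d$, with $u=\eta_m-t$, identity (5) holds with $c_0=C_1/C_2$ and $c_1=C_3/(2C_1)$. With $\phi_t(d)=\int_t^{t+d}ds/b''(s)$, we also have*
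$$
\int_t^{t+d}\psi(Y_m,s)\,ds\le\xi_m\phi_t(d)+ud-\frac{c_0}4d^2+\frac{c_1^2}{c_0}u^4, \tag{11}
$$
$$
|\psi(Y_m,t)|\lesssim|\xi_m|+|\eta_m-t|. \tag{12}
$$

*Proof.* Add and subtract $b'(\eta_m+d)=b'(t+d+u)$:
$$
Y_m-b'(t+d)=\xi_m+\{b'(\eta_m)-b'(\eta_m+d)\}+\{b'(t+d+u)-b'(t+d)\}.
$$
The first bracket is $-d$ times a number in $[C_1,C_2]$. The second differs from $b''(t+d)u$ by at most $C_3u^2/2$. Dividing by $b''(t+d)$ proves (5).

Integrating (5) from $0$ to $d$, for either sign of $d$, gives the upper bound $\xi_m\phi_t(d)+ud-c_0d^2/2+c_1u^2|d|$. Now (11) follows from $c_1u^2|d|\le c_0d^2/4+c_1^2u^4/c_0$. Inequality (12) is immediate from $C_1\le b''\le C_2$. ∎

Below, $\mathbb E_N$ is the average over one fold, of size $N\asymp n$. For i.i.d. copies of a random vector $V$, independence and Minkowski's inequality give
$$
N\,\mathbb E\|\mathbb E_NVV^T-\mathbb EVV^T\|_F^2\le\mathbb E\|V\|_2^4\le\Big(\sum_k\|V_k\|_{L^4}^2\Big)^2. \tag{13}
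$$

### B.1 Proof for Theorem 1

For a row vector $\Delta$, apply Lemma 2 with $t=F_m^0X$, $u=B_mU$ and $d=\Delta X$. The terms containing $\xi_m$ have mean zero, and $\mathbb E[ud]=0$ by Lemma 1. Thus (11) gives
$$
\mathbb E\int_{F_m^0X}^{(F_m^0+\Delta)X}\psi(Y_m,s)\,ds\le-\frac{c_0}4\|\Delta\|_X^2+O(p^{-2}).
$$
By (12) and dominated convergence, the left side is continuously differentiable in $\Delta$. It tends to $-\infty$ as $\|\Delta\|_X\to\infty$, so it has a maximizer. The corresponding $F_m^0+\Delta$ solves (4).

Now let $F_m^*=F_m^0+\Delta$ be any solution. Multiply (5) by $d$ and take expectations:
$$
0=-\mathbb E[ad^2]+\mathbb E[\rho d]\le-c_0\|\Delta\|_X^2+c_1\|B_mU\|_{L^4}^2\|\Delta\|_X.
$$
Hence $\|\Delta\|_X\lesssim1/p$. The other claims follow from Lemma 1 and the identities
$$
\eta_m-F_m^*X=B_mU-\Delta X,\qquad F_m^*-\Theta_m=B_m\Gamma+\Delta,\qquad P_B^\perp F^*-\Theta=P_B^\perp(F^*-F^0),
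$$
the last of which uses Assumption 1. ∎

### B.2 Proof for Theorem 2

The function $\phi_t$ is $C_1^{-1}$-Lipschitz and vanishes at zero. So by (11) with $t=0$, $Q_m^{(j)}(f)$ tends to $-\infty$ as the vector $(fX^{(i)})_{i\in D_j}$ tends to infinity. It is a continuous function of this vector, which ranges over a linear subspace. A global maximizer therefore exists.

Fix $j$. Let $\mathcal E$ be the event that (7) holds and $\mathbb E_N\tilde X\tilde X^T\succeq I_p/2$. By Lemma 1 and (13),
$$
\mathbb E\|\tilde X\|_2^4\lesssim p^2,\qquad \mathbb E\|\mathbb E_N\tilde X\tilde X^T-I_p\|_F^2\lesssim p^2/n.
$$
Hence $\mathbb P(\mathcal E)\to1$.

Fix $m$ and put $\hat\theta=\Sigma_X^{1/2}(\hat F_m^{(j)}-F_m^*)^T$ and $\kappa=c_0/24$. Average (11) over the fold with $t=F_m^*X$, $u=\eta_m-t$ and $d=\hat\theta^T\tilde X$. On $\mathcal E$ this gives
$$
0\le\mathbb E_N[\xi_m\phi_t(\hat\theta^T\tilde X)]+\hat\theta^T\mathbb E_N[u\tilde X]-3\kappa\|\hat\theta\|_2^2+\frac{c_1^2}{c_0}\mathbb E_Nu^4.
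$$
Assign one copy of $-\kappa\|\hat\theta\|_2^2$ to each of the first two terms and maximize them separately:
$$
\kappa\|\hat\theta\|_2^2\le\sup_\theta\Big\{\mathbb E_N[\xi_m\phi_t(\theta^T\tilde X)]-\kappa\|\theta\|_2^2\Big\}+\frac{\|\mathbb E_N[u\tilde X]\|_2^2}{4\kappa}+\frac{c_1^2}{c_0}\mathbb E_Nu^4. \tag{14}
$$

The three terms on the right are nonnegative, and we bound their expectations. Lemma 3, applied conditionally on all $(X^{(i)},Z^{(i)})$, bounds the first by a constant times $\mathbb E[\xi_m^2\|\tilde X\|_2^2]/N\lesssim p/n$. For the second, Lemma 1 gives $\|\mathbb E[u\tilde X]\|_2=\|F_m^*-F_m^0\|_X$, so by Theorem 1,
$$
\mathbb E\|\mathbb E_N[u\tilde X]\|_2^2\le\|F_m^*-F_m^0\|_X^2+\frac{\mathbb E[u^2\|\tilde X\|_2^2]}N\lesssim\frac1{p^2}+\frac1n.
$$
The third has expectation $O(p^{-2})$, again by Theorem 1. Therefore
$$
\mathbb E\big[1_{\mathcal E}\|\hat F_m^{(j)}-F_m^*\|_X^2\big]\lesssim p/n+p^{-2}.
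$$
The event $\mathcal E$ is the same for every $m$. Average over $m$ and apply Markov's inequality. ∎

### B.3 Proof for Theorem 3

Let $\Sigma=BSB^T$. It has the same column space as $B$, and $\lambda_K(\Sigma)\gtrsim M/p$ by Lemma 1 and Assumption 4. Put
$$
\Delta_m=\hat F_m^{(1)}-F_m^0,\qquad\delta^2=\frac1{p^2}+\frac1M\sum_m\|\Delta_m\|_X^2.
$$
Theorems 1 and 2 give $\delta=O_p(\sqrt{p/n}+1/p)$. In particular $\delta=O_p(p^{-1/2})$, since $p^2=o(n)$.

Take expectations conditionally on the first fold, and consider an observation in the second. By (5) with $t=F_m^0X$ and $d=\Delta_mX$,
$$
\hat\epsilon=e+BU+r,\qquad e_m=\frac{\xi_m}{b''(\hat F_m^{(1)}X)},\qquad|r_m|\lesssim|\Delta_mX|+(B_mU)^2.
$$
The vector $BU+r$ is a function of $(X,Z)$. Given $(X,Z)$, the coordinates of $e$ are centered and uncorrelated. Hence
$$
\mathbb E\hat\epsilon\hat\epsilon^T=\Sigma+\mathbb Eee^T+\mathbb E\big[BUr^T+r(BU)^T+rr^T\big], \tag{15}
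$$
and $\mathbb Eee^T$ is diagonal with bounded entries.

Lemma 1 gives $\mathbb E\|BU\|_2^2\lesssim M/p$ and $\mathbb E\|r\|_2^2\lesssim M\delta^2$. By Cauchy–Schwarz, the last matrix in (15) has Frobenius norm at most a constant times
$$
M(\delta/\sqrt p+\delta^2)=O_p\{M(n^{-1/2}+p^{-3/2})\}.
$$
For the sampling error, (12) and Lemma 1 give $\|\hat\epsilon_m\|_{L^4}\lesssim1+\|\Delta_m\|_X$. So by (13),
$$
\mathbb E\|\hat\Sigma^{(2)}-\mathbb E\hat\epsilon\hat\epsilon^T\|_F^2\lesssim M^2(1+\delta^2)^2/n,
$$
and the sampling error has Frobenius norm $O_p(M/\sqrt n)$.

Exchange the folds and average. This gives $\hat\Sigma=\Sigma+\Lambda+T$ with $\|\Lambda\|_{\rm op}\lesssim1$ and $\|T\|_F=O_p\{M(n^{-1/2}+p^{-3/2})\}$. Lemma 4 completes the proof. ∎

### B.4 Proof for Theorem 4

Write
$$
\hat\Theta-\Theta=(P_B-\hat P_B)F^*+\hat P_B^\perp(\hat F-F^*)+(P_B^\perp F^*-\Theta).
$$
Since $\|\hat P_B^\perp\|_{\rm op}\le1$,
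$$
\|\hat\Theta-\Theta\|_F\le\|\hat P_B-P_B\|_F\|F^*\|_{\rm op}+\|\hat F-F^*\|_F+\|P_B^\perp F^*-\Theta\|_F.
$$
Apply Theorems 3, 2 and 1 to the three terms, recalling that $\|f\|_2\le\|f\|_X$. ∎

### B.5 Supplementary Lemmas

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with finite variances. Let $x_i\in\mathbb R^p$ be fixed, and let $\varphi_i$ be $L$-Lipschitz with $\varphi_i(0)=0$. For $\kappa>0$,*
$$
\mathbb E\sup_\theta\Big\{\sum_i\zeta_i\varphi_i(\theta^Tx_i)-\kappa\|\theta\|_2^2\Big\}\le\frac{L^2}{2\kappa}\sum_i\|x_i\|_2^2\,\mathbb E\zeta_i^2.
$$

*Proof.* Let $\zeta_i'$ be independent copies. By Jensen's inequality, replacing $\zeta_i$ by $\zeta_i-\zeta_i'$ cannot decrease the left side. These differences are distributed as $s_iw_i$, where $w_i=|\zeta_i-\zeta_i'|$ and the $s_i$ are independent uniform signs.

Condition on everything except $s_i$, and collect the penalty and the other summands in $G(\theta)$. The average of the supremum over $s_i$ is
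$$
\tfrac12\sup_{\theta,\theta'}\big\{G(\theta)+G(\theta')+w_i[\varphi_i(\theta^Tx_i)-\varphi_i(\theta'^Tx_i)]\big\}
\le\tfrac12\sup_{\theta,\theta'}\big\{G(\theta)+G(\theta')+Lw_i|(\theta-\theta')^Tx_i|\big\}.
$$
By symmetry in $\theta$ and $\theta'$, the absolute value can be dropped. The right side is then the same average with $\varphi_i(z)$ replaced by $Lz$. Make this replacement for each $i$ in turn. The resulting supremum equals $L^2\|\sum_is_iw_ix_i\|_2^2/(4\kappa)$, whose expectation is the stated bound. ∎

**Lemma 4.** *Let $\Sigma\succeq0$ have rank $K$, and let $P$ project onto its column space. Let $\hat P$ project onto $K$ leading eigenvectors of a symmetric matrix $\hat\Sigma=\Sigma+\Lambda+T$. Then*
$$
\|\hat P-P\|_F\le\frac{2(\sqrt{2K}\|\Lambda\|_{\rm op}+\|T\|_F)}{\lambda_K(\Sigma)}.
$$

*Proof.* Put $\lambda=\lambda_K(\Sigma)$. We have $\Sigma\succeq\lambda P$, $\Sigma P=\Sigma$ and $\operatorname{tr}\{\hat\Sigma(\hat P-P)\}\ge0$. Thus
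$$
\frac\lambda2\|\hat P-P\|_F^2=\lambda\operatorname{tr}\{P(I-\hat P)\}\le\operatorname{tr}\{\Sigma(P-\hat P)\}\le\operatorname{tr}\{(\Lambda+T)(\hat P-P)\}.
$$
Since $\hat P-P$ has rank at most $2K$, the last expression is at most $(\sqrt{2K}\|\Lambda\|_{\rm op}+\|T\|_F)\|\hat P-P\|_F$. ∎

## C Additional Results on Inference: Proof for Theorem 5

Here "w.h.p." means with probability $1-O(1/p)$, and $n$ is large. We use two published inequalities for i.i.d. copies of a real variable $V$.

- **Berry–Esseen.** If $\mathbb EV=0$ and $\mathbb EV^2=1$, the distribution function of $\sqrt n\,\mathbb E_nV$ is uniformly within $C\mathbb E|V|^3/\sqrt n$ of $\Phi$.
- **Götze, Sambale and Sinulis (2021).** If $V$ is a product of two variables with bounded sub-exponential norms, then $\mathbb P(|\mathbb E_NV-\mathbb EV|\ge t)\le2\exp\{-c\min(Nt^2,\sqrt{Nt})\}$ for all $t>0$.

The condition $\omega\to0$ implies $\ell^3=o(n)$. So any $O((p\vee M)^3)$ averages of the second type are w.h.p. all within $O(\sqrt{\ell/n})$ of their means. We call this entrywise concentration.

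The proof of Lemma 1 also applies to sub-Gaussian norms. By (12), $\psi(Y_m,fX)$ then has bounded sub-exponential norm whenever $\|f-F_m^0\|_X\lesssim1$. In particular, $\max_{i,m}|\bar\epsilon_m^{(i)}|\lesssim\ell'$ w.h.p.

**Step 1: linear expansion.** This step follows the local argument for Theorem 2 of Lee and Ning (2025). Put $g_m=\mathbb E(\bar\epsilon_m\mid X,Z)$ and $H_m=\Sigma_X^{-1/2}G_m\Sigma_X^{-1/2}$. Since $|g_m|\lesssim|\eta_m-F_m^*X|$, Theorem 1 gives $\|g_m\|_{L^4}\lesssim p^{-1/2}$. From $\psi'=-1-\psi b'''/b''$ and Hölder's inequality, $\|H_m-I_p\|_{\rm op}\lesssim p^{-1/2}$.

For $f$ in the ball, boundedness of $\|X\|_\infty$ gives $|(f-F_m^*)X|\lesssim\omega/\ell'$. Thus w.h.p. $\psi,\psi',\psi''$ are $O(\ell')$ at all points $(Y_m^{(i)},fX^{(i)})$, and $\psi,\psi'$ vary by $O(\omega)$ over the ball. Combine this with entrywise concentration at $f=F_m^*$. W.h.p., for all $m$ and all $f$ in the ball,
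$$
\mathbb E_N\tilde X\tilde X^T\preceq2I_p,\qquad\|\mathbb E_N[\bar\epsilon_m\tilde X]\|_2\le C\sqrt{p\ell/n},\qquad\big\|\mathbb E_N[\psi'(Y_m,fX)\tilde X\tilde X^T]+H_m\big\|_{\rm op}\lesssim\omega, \tag{16}
$$
where $C$ does not depend on $C_*$.

With $\hat\theta$ as in Section B.2, Taylor's formula and (7) give $0\le C\sqrt{p\ell/n}\,\|\hat\theta\|_2-\|\hat\theta\|_2^2/4$. Hence $\|\hat\theta\|_2\le4C\sqrt{p\ell/n}$. If $C_*>4C$, the maximizer is interior and the gradient vanishes there. Integrating the Hessian along the segment from $F_m^*$ gives
$$
\|\hat\theta-H_m^{-1}\mathbb E_N[\bar\epsilon_m\tilde X]\|_2\lesssim\omega\sqrt{p\ell/n}.
$$
Average over the folds, using $|D_j|/n=1/2+O(1/n)$, to obtain
$$
\|(\hat F-F^*)v-\mathbb E_nh\|_\infty\lesssim\omega\sqrt{p\ell/n}. \tag{17}
$$

**Step 2: rows of the projection.** In Section B.3, condition on a fitting fold for which Step 1 holds. Then $\max_m\|r_m\|_{L^2}\lesssim\sqrt{p\ell/n}+1/p\lesssim p^{-1/2}$. The last matrix in (15) thus has entries $O(\sqrt{\ell/n}+p^{-3/2})$. Entrywise concentration on the other fold controls the sampling error. So w.h.p. every row of $\Xi=\hat\Sigma-\Sigma$ has Euclidean norm at most a constant times
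$$
1+\sqrt M\big(\sqrt{\ell/n}+p^{-3/2}\big)=\tau\sqrt M/p.
$$
Therefore $\|\Xi\|_F\lesssim\tau M/p$, and Lemma 4 gives $\|\hat P_B-P_B\|_F\lesssim\tau$.

By Weyl's inequality, $\lambda_K(\hat\Sigma)\gtrsim M/p$. Inverting $\hat\Sigma$ on its leading eigenspace gives $\hat P_B=\hat\Sigma J$ with $\|J\|_{\rm op}\lesssim p/M$. Since $P_B^\perp\Sigma=0$,
$$
\hat P_B-P_B=\Xi J+P_B(\hat P_B-P_B-\Xi J).
$$
The entries $B_m(B^TB)^{-1}B_{m'}^T$ of $P_B$ are $O(1/M)$. Hence every row of $\hat P_B-P_B$ has norm $O(\tau/\sqrt M)$. For $w=P_B^\perp\alpha$ and $\hat w=\hat P_B^\perp\alpha$, we conclude that w.h.p.
$$
\|\hat w-w\|_1\le\sqrt M\|\hat w-w\|_2\lesssim R_n\tau,\qquad\|w\|_1+\|\hat w\|_1\lesssim R_n. \tag{18}
$$

**Step 3: Gaussian approximation.** The vector $h$ is centered and $\max_m\|h_m\|_{L^4}\lesssim1$. For $m\ne m'$, conditional independence gives
$$
|\mathbb Eh_mh_{m'}|=\big|\mathbb E[g_mg_{m'}(v^TG_m^{-1}X)(v^TG_{m'}^{-1}X)]\big|\lesssim1/p.
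$$
Thus $n\|\mathbb E_nh\|_2^2$ has mean $O(M)$ and variance at most
$$
\mathbb E\|h\|_2^4/n+2\|\mathbb Ehh^T\|_F^2\lesssim M^2(n^{-1}+M^{-1}+p^{-2}).
$$
By Chebyshev's inequality, $\|\mathbb E_nh\|_2\lesssim\sqrt{M/n}$ w.h.p. Now write
$$
\alpha^T(\hat\Theta-P_B^\perp F^*)v=w^T\mathbb E_nh+\hat w^T\{(\hat F-F^*)v-\mathbb E_nh\}+(\hat w-w)^T(F^*v+\mathbb E_nh),
$$
and multiply by $\sqrt n/\sigma$. The first term has Berry–Esseen error $O(R_n^3/\sqrt n)$. By (17) and (18), the other two are w.h.p. bounded by constant multiples of the last two terms of (10). Since $\Phi$ is Lipschitz and the exceptional probability is $O(1/p)=O(R_n\tau)$, this proves (10).

**Step 4: the variance.** Write $\|V\|_n^2=\mathbb E_nV^2$. By Step 1, w.h.p.
$$
\max_{i,m}|\hat\epsilon_m^{(i)}-\bar\epsilon_m^{(i)}|\lesssim\omega,\qquad\max_m\|\Sigma_X^{-1/2}\hat G_m\Sigma_X^{-1/2}-H_m\|_{\rm op}\lesssim\omega.
$$
With the first bound in (16), these give $\|h_m\|_n\lesssim\ell'$ and $\|\hat h_m-h_m\|_n\lesssim\ell'\omega$ for all $m$. By (18) and the triangle inequality,
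$$
\|w^Th\|_n\lesssim R_n\ell',\qquad\|\hat w^T\hat h-w^Th\|_n\lesssim R_n\ell'(\tau+\omega).
$$
Hence $|\hat\sigma^2-\|w^Th\|_n^2|\lesssim R_n^2\ell'^2(\tau+\omega)$ w.h.p. Finally, Chebyshev's inequality gives $\|w^Th\|_n^2-\sigma^2=O_p(R_n^2/\sqrt n)$, which is of smaller order. ∎
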